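# The Price of Adaptively Collected Data in Offline Reinforcement Learning: A Shared-Radius DRO Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline datasets are often logged by agents that choose each sample in the light of earlier ones. The sharp theory of offline reinforcement learning under partial coverage does not apply to such data. We determine, up to logarithmic factors, the sample complexity of tabular discounted problems under arbitrary adaptive logging. Let $S$ be the number of states, $H=(1-\gamma)^{-1}$ the effective horizon, and $C$ the concentrability of the comparator policy. With unclipped concentrability, adaptivity is free: a gap of $\epsilon$ takes $\tilde\Theta(SCH^3\epsilon^{-2})$ samples. With clipped concentrability it is not. The complexity becomes $\tilde\Theta(SCH^3\epsilon^{-2}+S^2CH^2\epsilon^{-1})$ against an optimal policy, and $\tilde\Theta(S^2CH^3\epsilon^{-2})$ against the best covered policy. Our algorithms can be viewed as relaxations of distributionally robust optimization (DRO) with an uncertainty set that need not contain the true kernel. Every state-action pair gets a dimension-free radius, and all pairs share one extra budget of size $S$. The algorithms solve logarithmically many linear programs and know neither $C$ nor the logger. The lower bounds hold for deterministic loggers that are known to the learner and have no side information.

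## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from a fixed log of transitions. For tabular problems with independent samples, its cost is well understood. If the log covers one good policy with concentrability $C$, then $\tilde\Theta(SCH^3/\epsilon^2)$ samples are necessary and sufficient (Rashidinejad et al., 2021; Li et al., 2024). The rate is the same under the weaker, clipped form of concentrability.

Many logs are not independent. A replay buffer is written by a learning agent, and an experimenter follows up on the states that have already appeared. The amount of data at one state then depends on the transitions observed at another. A pessimistic value function is high where data are plentiful, so it becomes correlated with the noise in the estimated kernel. The usual remedy makes the confidence bound at every state-action pair uniform over value functions. This multiplies the sample complexity by $S$. To our knowledge, it has been open whether that loss is real, and what the optimal rate is.

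The work of Wang, Xiong and Zou (2024) motivates this question. For independent data, they contrast two uncertainty sets. One is large enough to contain the true kernel and costs a factor $S^2$. The other is a $\chi^2$ ball of radius $\tilde O(1/N(s,a))$. It only accounts for the error in the direction of the value function, and it costs a factor $S$. We show that a similar directional bound holds under adaptivity. A logger can align the value function with the noise at a few pairs, but no single value function is aligned with the noise at many pairs. The factor $S$ therefore has to be paid once for the whole model.

### 1.1 Main Contributions

**Adaptivity Is Free under Unclipped Coverage.** We first show that pessimism with a fixed dimension-free radius can suffer a constant gap on adaptive logs, until the sample size is exponential in $S$. We then introduce a shared radius, and relax the resulting non-rectangular robust problem to linear programs. This gives sample complexity $\tilde O(SCH^3/\epsilon^2)$ for every logger and every $\epsilon\in(0,H]$. There is no burn-in cost, no mixing assumption, and only a logarithmic dependence on the number of actions.

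**The Exact Price under Clipped Coverage.** Against the best covered policy, adaptivity costs a full factor of $S$. Against an optimal policy, it costs an additive term $S^2CH^2/\epsilon$. We prove matching upper and lower bounds in both cases. Consequently, no algorithm can extend the clipped guarantees of Li et al. (2024) or Wang et al. (2024) to all adaptive logs.

### 1.2 Related Works

**Offline RL with non-adaptive data.** Rashidinejad et al. (2021) gave the lower bound under single-policy concentrability. Variance-aware upper bounds were developed by Xie et al. (2021) and Yin and Wang (2021). Li et al. (2024) introduced clipping and obtained the optimal rate for all $\epsilon$. Wang et al. (2024) reached this rate asymptotically by DRO, for any deterministic comparator. The discounted analyses in the last two works use leave-one-out arguments, which need the counts to be independent of the observed transitions. Yan et al. (2023) treat one trajectory of a fixed behavior policy, with terms that depend on its mixing time. Zurek et al. (2025) treat the average-reward criterion.

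**Offline RL with adaptive data.** Earlier results fall into three groups.

- *Bounds that are uniform at each pair.* Jin et al. (2021) allow adaptive logs, and cover the value class inside the penalty. The distribution-based set of Wang et al. (2024) also remains valid after a union bound over the counts. It gives $\tilde O(S^2CH^4/\epsilon^2)$.
- *Global coverage.* Madhow et al. (2023) is the closest work in aim. They study tabular finite-horizon problems with adaptive logs, and recover optimal learning rates when all pairs are explored.
- *Function approximation.* Nguyen-Tang and Arora (2023) allow adaptive data and partial coverage. Their bounds scale with the complexity of an action-value class, which is of order $SA$ for tables, and are not tight in the horizon.

**Techniques that we borrow.** Budgeted uncertainty is due to Bertsimas and Sim (2004), and was brought to MDPs by Mannor et al. (2012). Linear programs that control a density ratio appear in Zhan et al. (2022), Chen et al. (2022) and Ozdaglar et al. (2023). We use the total-variance argument of Azar et al. (2013), and the splitting of a value function around $V^*$ from Azar et al. (2017). Our lower bounds use error-correcting codes to keep a posterior uncertain in a data-dependent direction. Elder (2016) used this idea in adaptive data analysis.

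## 2 Preliminaries

### 2.1 Markov Decision Process (MDP)

An MDP has $S$ states, $A$ actions, a kernel $P$, deterministic rewards $r\in[0,1]$, and a discount factor $\gamma\in[0,1)$. Put $H=(1-\gamma)^{-1}$. We write $z=(s,a)$ for a state-action pair and $P_z$ for its next-state distribution. The initial distribution $\rho$ is known.

Policies are stationary and may be randomized. Let $V^\pi$ be the value function of $\pi$, and let $J(\pi)=\langle\rho,V^\pi\rangle$. The optimal values are $V^*$ and $J^*$. The normalized discounted occupancy of $\pi$ is $d^\pi(z)$. We put $w^\pi=Hd^\pi$, so that $J(\pi)=\langle w^\pi,r\rangle$.

### 2.2 Chi-Square Uncertainty Sets

If $\chi^2(q\|p)\le R$, the Cauchy–Schwarz inequality gives, for every $V$ and $\eta>0$,
$$|(q-p)V|\le\sqrt{R\,\mathrm{Var}_p(V)}\le\frac\eta H\mathrm{Var}_p(V)+\frac H\eta R.\tag{1}$$
An uncertainty set for $P$ is *rectangular* if it is a product of sets, one for each pair. Robust planning over non-rectangular sets is NP-hard in general (Wiesemann et al., 2013).

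### 2.3 Offline RL with Adaptive Data

A *logger* produces $N$ tuples $(z_t,r(z_t),s'_t)$. It chooses $z_t$ by any rule, which may use the past, private randomness and knowledge of the MDP. Given the past and $z_t$, the state $s'_t$ has law $P_{z_t}$. This model includes independent samples, single trajectories and replay buffers.

Let $N(z)$ be the number of samples of $z$, and put $\bar N(z)=\max\{N(z),1\}$. Let $\mathcal Z_+$ be the set of sampled pairs, and $\hat P_z$ the empirical kernel at $z\in\mathcal Z_+$. For a confidence level $\delta\in(0,1)$, put
$$\iota=\log(10SAN/\delta),\qquad\kappa=8\iota.$$

**Definition 1** (Realized concentrability). For a deterministic policy $\pi$,
$$C^\pi=\max_z\frac{d^\pi(z)}{\bar N(z)/N},\qquad C^\pi_{\rm clip}=\max_z\frac{\min\{d^\pi(z),1/S\}}{\bar N(z)/N}.$$

**Remark 1.** Let $\mu_t$ be the conditional law of $z_t$, and let $\mu=\frac1N\sum_t\mu_t$. The process $\exp\sum_{u\le t}[(1-e^{-1})\mu_u(z)-\mathbf 1_{z_u=z}]$ is a supermartingale. Hence, with probability at least $1-\delta$, we have $\bar N(z)\ge N\mu(z)/(3\iota)$ for all $z$. The realized coefficients are then at most $3\iota$ times the usual ones defined through $\mu$.

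## 3 Offline RL from Adaptive Data via DRO

Section 3.1 shows why a fixed small radius fails. Section 3.2 gives our algorithms, and Section 3.3 gives the lower bounds. All proofs are in the appendix.

### 3.1 Fixed Radius

Call a learner *$\alpha$-local* if it is greedy with respect to a function $Q$ of the following form. On unsampled pairs, $Q=0$. On sampled pairs,
$$Q(z)=\max\{0,\ r(z)+\gamma\hat P_zV-b_z\},\qquad V(s)=\max_aQ(s,a),$$
where $0\le b_z\le H\sqrt{\alpha/N(z)}$ whenever $N(z)\ge\alpha$. Bernstein penalties have this form with logarithmic $\alpha$. By (1), so do $\chi^2$ balls with a dimension-free radius.

**Proposition 1.** *Let $\gamma=1/2$, $S=4k+4$, $\alpha<k/1024$ and $N\ge S^2$. For every $\alpha$-local learner, there are an MDP, a logger and a deterministic policy $\pi$ such that $C^\pi\le2$ and $\mathbb E[J(\pi)-J(\hat\pi)]\ge1/16$.*

The logger tries a risky action $k$ times, and then studies only the successors that it saw. The empirical model then suggests that every successor of that action is well understood.

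### 3.2 Shared Radius

We give each pair a small radius of its own, and let an adversary distribute $S$ further units among the pairs:
$$R_z(y)=\frac{\kappa(1+y_z)}{\bar N(z)},\qquad y\in\mathcal Y=\Big\{y\ge0:\sum_zy_z\le S\Big\}.$$
The corresponding $\chi^2$ balls need not contain $P$ for any $y$, because containment can require a radius of order $S/N(z)$ at every pair. Nevertheless, $P$ obeys the bound (1) in each direction $V$ separately.

**Lemma 1.** *For any logger, the following holds with probability at least $1-\delta$. For every $V\in[0,H]^S$ there is $y\in\mathcal Y$ such that, for all $z\in\mathcal Z_+$ and $\eta\in(0,1/4]$,*
$$|(\hat P_z-P_z)V|\le\frac\eta H\min\{\mathrm{Var}_{P_z}(V),\mathrm{Var}_{\hat P_z}(V)\}+\frac H\eta R_z(y).$$
*For $V=V^*$, one can take $y=0$.*

Sharing the budget destroys rectangularity, so robust value iteration is not available. We work with occupancies instead. An *empirical flow* is a vector $w\ge0$, supported on $\mathcal Z_+$, such that
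$$\sum_aw(s,a)\le\rho(s)+\gamma\sum_zw(z)\hat P_z(s)\quad\text{for all }s.$$
The inequality lets a flow discard mass at poorly covered states. Let $\mathcal W$ be the set of empirical flows. Each flow defines a policy $\pi_w(a|s)\propto w(s,a)$, which is arbitrary at states with no flow.

When Lemma 1 is summed along a flow, the variance terms contribute about $\eta H$. The worst allocation of the radius is explicit:
$$L(w):=\max_{y\in\mathcal Y}\sum_zw(z)R_z(y)=L_0(w)+\kappa S\max_z\frac{w(z)}{\bar N(z)},\qquad L_0(w):=\kappa\sum_z\frac{w(z)}{\bar N(z)}.$$
This leads to two objectives:
$$F_1(w,\eta)=\langle w,r\rangle-4\eta H-\frac{2H}\eta L(w),$$
$$F_2(w,\eta)=\langle w,r\rangle-4\eta H-\frac{2H}\eta L_0(w)-3HL(w).$$

> **Algorithm 1: Shared-Radius Planning**
>
> **Input:** the dataset, $\rho$, $\gamma$, $\delta$, and an objective $F\in\{F_1,F_2\}$.
>
> 1. For each $\eta=2^{-j}$ with integer $3\le j\le3+\log_2N$, maximize $F(w,\eta)$ over $w\in\mathcal W$.
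> 2. Let $\hat w$ be the flow that attains the largest of these values.
>
> **Output:** $\hat\pi=\pi_{\hat w}$.

Each maximization is a linear program with $|\mathcal Z_+|+1$ variables. The extra variable bounds the maximum in $L$.

**Theorem 1** (Any comparator). *For any logger, with probability at least $1-\delta$, Algorithm 1 with $F_1$ satisfies*
$$J(\pi)-J(\hat\pi)\le22H\sqrt{L(w^\pi)}$$
*for all policies $\pi$ simultaneously. In particular, for all deterministic $\pi$,*
$$J(\pi)-J(\hat\pi)\le22\sqrt{\frac{3\kappa SH^3\min\{C^\pi,\ SC^\pi_{\rm clip}\}}N}.$$

An optimal comparator allows a better bound. The vector $V^*$ does not depend on the data, so it uses none of the shared budget. Only a remainder $V^*-V$ does, and the total variance of that remainder is controlled by the gap itself. This is why $F_2$ does not divide the shared part by $\eta$.

**Theorem 2** (Optimal comparator). *For any logger, with probability at least $1-\delta$, Algorithm 1 with $F_2$ satisfies*
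$$J^*-J(\hat\pi)\le96H\sqrt{L_0(w^{\pi^*})}+42HL(w^{\pi^*})$$
*for all optimal policies $\pi^*$ simultaneously. In particular, for all deterministic optimal $\pi^*$,*
$$J^*-J(\hat\pi)\le96\sqrt{\frac{2\kappa SH^3C^{\pi^*}_{\rm clip}}N}+\frac{126\,\kappa SH^2\min\{C^{\pi^*},\ SC^{\pi^*}_{\rm clip}\}}N.$$

### 3.3 Matching Lower Bounds

Call a logger *blind* if $z_t$ is a deterministic function of the earlier tuples, and the function is the same for every MDP. Such a logger knows nothing that the learner does not.

**Theorem 3.** *There is a universal constant $c>0$ with the following property. Let $S\ge1024$, $A=3$, $\gamma\ge1/2$, $C\ge12$ and $N\ge48SH$. For each statement below, there is a blind logger such that every learner satisfies the statement on some MDP. The learner may know the logger and the reward function.*

*(a) Some deterministic policy always has $C^\pi_{\rm clip}\le C$, and*
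$$\mathbb E\Big[\max_{\pi:\,C^\pi_{\rm clip}\le C}J(\pi)-J(\hat\pi)\Big]\ge c\min\Big\{H,\sqrt{S^2CH^3/N}\Big\}.$$

*(b) Some deterministic optimal policy always has $C^{\pi^*}_{\rm clip}\le C$, and*
$$\mathbb E[J^*-J(\hat\pi)]\ge c\min\{H,\ S^2CH^2/N\}.$$

*(c) Some deterministic optimal policy always has $C^{\pi^*}\le C$, and*
$$\mathbb E[J^*-J(\hat\pi)]\ge c\min\Big\{H,\sqrt{SCH^3/N}\Big\}.$$

Parts (a) and (b) are the new bounds. Part (c) is the non-adaptive bound of Rashidinejad et al. (2021), restated for realized counts. It also applies to clipped coverage, because $C^\pi_{\rm clip}\le C^\pi$. With $\delta=1/N$, Theorems 1 and 2 give bounds in expectation that match Theorem 3 up to logarithmic factors.

### 3.4 Further Comparison with the Independent Setting

Table 1 collects the sample complexities. It omits logarithmic factors, and takes $\epsilon$ below a small constant times $H$.

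| Coverage | Comparator | Independent data | Adaptive data (tight) | Theorems |
|---|---|---|---|---|
| Unclipped | Optimal, or any deterministic | $SCH^3/\epsilon^2$ | $SCH^3/\epsilon^2$ | 1, 3(c) |
| Clipped | Optimal | $SCH^3/\epsilon^2$ | $SCH^3/\epsilon^2+S^2CH^2/\epsilon$ | 2, 3(b), 3(c) |
| Clipped | Any deterministic | $SCH^3/\epsilon^2$ | $S^2CH^3/\epsilon^2$ | 1, 3(a) |

*Table 1. The rates for independent data are from Li et al. (2024) for optimal comparators, and from Wang et al. (2024), after a burn-in, for general ones.*

Three problems that share one rate under independent sampling have three different rates under adaptive sampling. Clipping allows a frequently visited pair to have only $N/(SC)$ samples. That is enough to estimate its kernel in one fixed direction. An adaptive logger, however, can spend the whole shared budget on that pair.

Compared with the distribution-based bound $S^2CH^4/\epsilon^2$, the first row gains a factor $SH$. The last row shows that the factor $S^2$ in that bound, which is wasteful for independent data, is necessary in the most general adaptive setting.

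## 4 Conclusion

We determined the cost of adaptive logging in tabular offline RL under single-policy coverage. An uncertainty set designed around value functions remains sufficient once it has one shared budget, and it leads to polynomial-time algorithms with optimal rates up to logarithms. Two limits of scope remain. Our algorithms use the initial distribution, which pessimistic value iteration does not need. Our lower-bound loggers choose states freely, as the independent model does, and we have not studied lower bounds for loggers confined to one trajectory.

## A Notations

In a sum over $z$, the letter $s$ denotes the state of $z$. On unsampled pairs, $\hat P_z$ is arbitrary. For $V\in[0,H]^S$ and $w\ge0$, define
$$e_z(V)=\begin{cases}\gamma|(\hat P_z-P_z)V|,&z\in\mathcal Z_+,\\H,&z\notin\mathcal Z_+,\end{cases}\qquad E(w,V)=\sum_zw(z)e_z(V).$$
On the event of Lemma 1, for $Q\in\{P,\hat P\}$ and $\eta\in(0,1/4]$,
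$$E(w,V)\le\frac\eta H\,\gamma\sum_zw(z)\mathrm{Var}_{Q_z}(V)+\frac H\eta L(w).\tag{2}$$
Unsampled pairs are included because $R_z(y)\ge1$ there. When $V=V^*$, (2) holds with $L_0$ in place of $L$.

The hard instances have actions $\{0,1,2\}$ and two absorbing states, $\top$ and $\bot$. The reward is $1$ at $\top$, and $0$ elsewhere unless stated. A *lock* is a state with a hidden *key* in $\{0,1\}$. Playing the key leads to $\top$, and playing the other bit leads to $\bot$. Action $2$ leads to each with probability $1/2$.

Keys are drawn independently and uniformly. A lock is *closed* if actions $0$ and $1$ were never sampled there. Given the data, any learner reaches $\top$ from a closed lock with probability $1/2$ on average over its key. A lower bound that holds on average over random MDPs holds for at least one of them.

## B Proofs of Section 3.1

**Proof of Proposition 1.** The states are $s_0$, $u$, $\top$, $\bot$ and $4k$ locks, and the process starts at $s_0$. Action $0$ at $s_0$ leads to a uniformly random lock. The other actions lead to $u$, which is absorbing with reward $3/8$. Let $\pi$ play $1$ at $s_0$ and $0$ at $u$. Then $J(\pi)=3/8$, and both pairs have occupancy $1/2$.

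The logger samples $(s_0,0)$ and $(\top,0)$ exactly $k$ times each. At every lock that appeared, it samples actions $0$ and $1$ exactly $k$ times each. This uses at most $2k^2+2k\le N/8$ samples. The rest are split evenly between $(s_0,1)$ and $(u,0)$. Each of these gets at least $N/4$ samples, so $C^\pi\le2$.

Every sampled pair has $b_z\le\beta:=2\sqrt{\alpha/k}<1/16$. Hence $V(\top)\ge2-2\beta$, and $V\ge1-2\beta$ at each lock that appeared. It follows that $Q(s_0,0)\ge1/2-2\beta>3/8$. The other actions at $s_0$ have $Q\le3/8$, so the learner plays $0$.

At least three quarters of the locks are closed. Therefore $\mathbb EJ(\hat\pi)\le\frac12\big(\frac14+\frac34\cdot\frac12\big)=\frac5{16}$. ∎

## C Proofs of Section 3.2

We work on the event of Lemma 1 throughout. The theorems follow from two lemmas. The first says that the objectives certify true performance. The second says that every comparator is nearly matched by an empirical flow.

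**Lemma 2.** *For all $w\in\mathcal W$ and $\eta\in(0,1/8]$,*
$$J(\pi_w)\ge F_1(w,\eta),\qquad J^*-J(\pi_w)\le3\big(J^*-F_2(w,\eta)\big).$$

**Lemma 3.** *For every policy $\pi$, there is $w\in\mathcal W$ with $w\le2w^\pi$ such that, for all $\eta\in(0,1/4]$,*
$$\langle w,r\rangle\ge J(\pi)-4\eta H-\frac{2H}\eta L(w^\pi).$$
*If $\pi$ is optimal, then also*
$$\langle w,r\rangle\ge J^*-8\eta H-\frac{4H}\eta L_0(w^\pi)-8HL(w^\pi).$$

**Proof of Theorems 1 and 2.** Write $L=L(w^\pi)$ and $L_0=L_0(w^\pi)$. The flow of Lemma 3 has $L(w)\le2L$ and $L_0(w)\le2L_0$. Apply Lemma 2 to the maximizer of the objective, and compare that maximizer with this flow. For every $\eta$ in the grid,
$$\text{with }F_1:\qquad J(\pi)-J(\hat\pi)\le8\eta H+6HL/\eta,$$
$$\text{with }F_2\text{ and optimal }\pi:\qquad J^*-J(\hat\pi)\le3\,(12\eta H+8HL_0/\eta+14HL).$$

We have $L\ge L_0\ge1/N$. If $\sqrt L\le1/8$, the grid therefore contains some $\eta\in[\sqrt L,2\sqrt L]$, which gives the bound $22H\sqrt L$. If $\sqrt L>1/8$, that bound exceeds $H$ and is trivial. The same argument with $L_0$ gives $96H\sqrt{L_0}+42HL$.

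Now let $\pi$ be deterministic, so that $w^\pi$ is supported on at most $S$ pairs. Since $w^\pi(z)/\bar N(z)\le HC^\pi/N$, we have $L\le2\kappa SHC^\pi/N$. For the clipped coefficient,
$$\frac{w^\pi(z)}{\bar N(z)}\le\frac{HC^\pi_{\rm clip}}N\max\{1,Sd^\pi(z)\}.$$
The last factor is at most $S$, and its sum over the support is at most $2S$. Hence $L_0\le2\kappa SHC^\pi_{\rm clip}/N$ and $L\le3\kappa S^2HC^\pi_{\rm clip}/N$. Substituting these bounds completes the proof. ∎

### C.1 Proof of Lemma 2

Let $V=V^{\pi_w}$. We use Lemma 4 of Appendix E with the kernel $\hat P$, and write $q$ for the discarded mass. The Bellman equation of $\pi_w$ gives
$$\sum_aw(s,a)\big(V(s)-r(s,a)-\gamma P_{s,a}V\big)=0\quad\text{for each }s.\tag{3}$$

*First claim.* Write $E=E(w,V)$. By (3) and (10),
$$\langle w,r\rangle\le\langle\rho-q,V\rangle+E\le J(\pi_w)+E.$$
By (11) and (3),
$$\gamma\sum_zw(z)\mathrm{Var}_{\hat P_z}(V)\le H^2+2\sum_zw(z)V(s)\big(r(z)+e_z(V)\big)\le3H^2+2HE.$$
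Then (2) gives $E\le3\eta H+2\eta E+HL(w)/\eta$. As $\eta\le1/8$, we get $E\le4\eta H+2HL(w)/\eta$. This proves the first claim.

*Second claim.* Put $U=V^*-V$, so that $0\le U\le V^*$. Define
$$g(z)=V^*(s)-r(z)-\gamma P_zV^*\ge0,\qquad G=\langle w,g\rangle+\langle q,V^*\rangle.$$
Write $E_*=E(w,V^*)$ and $E_U=E(w,U)$. Equation (3) becomes
$$\sum_aw(s,a)\big(U(s)-g(s,a)-\gamma P_{s,a}U\big)=0\quad\text{for each }s.$$
Applying (10) to $V^*$ and to $U$ gives
$$G\le J^*-\langle w,r\rangle+E_*,\qquad J^*-J(\pi_w)=\langle\rho,U\rangle\le G+E_U.\tag{4}$$
Applying (11) to the same two vectors gives
$$\gamma\sum_zw(z)\mathrm{Var}_{\hat P_z}(V^*)\le3H^2+2H(G+E_*),\qquad\gamma\sum_zw(z)\mathrm{Var}_{\hat P_z}(U)\le2H(G+E_U).$$

Put $B=3\eta H+HL_0(w)/\eta$. Inequality (2) for $V^*$ gives $E_*\le B+(G+E_*)/4$, so $E_*\le(4B+G)/3$. The first part of (4) then yields
$$G\le\tfrac32\big(J^*-\langle w,r\rangle\big)+2B.$$
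Inequality (2) for $U$, with parameter $1/4$, gives $E_U\le(G+E_U)/2+4HL(w)$. Thus $E_U\le G+8HL(w)$. The second part of (4) now yields
$$J^*-J(\pi_w)\le3\big(J^*-\langle w,r\rangle\big)+4B+8HL(w)\le3\big(J^*-F_2(w,\eta)\big).\qquad∎$$

### C.2 Proof of Lemma 3

Let $w$ maximize $\langle w,r\rangle$ over $\{w\in\mathcal W:w\le2w^\pi\}$. This program is feasible and bounded. By linear programming duality, $\langle w,r\rangle=\min_{V\ge0}\Phi(V)$, where
$$\Phi(V)=\langle\rho,V\rangle+2\sum_{z\in\mathcal Z_+}w^\pi(z)\big(r(z)+\gamma\hat P_zV-V(s)\big)_+.$$
Since $1+\gamma H=H$, replacing $V$ by $\min\{V,H\}$ does not increase $\Phi$. So it suffices to bound $\Phi(V)$ from below for $V\in[0,H]^S$.

For such $V$, define
$$\psi_z(V)=r(z)+\gamma P_zV-V(s)\le H,\qquad\Delta(V)=\sum_zw^\pi(z)\,\psi_z(V)_+.$$
Lemma 4 applies to $w^\pi$ with the kernel $P$ and $q=0$. By (10), $J(\pi)\le\langle\rho,V\rangle+\Delta(V)$. By the definition of $e_z$,
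$$\Phi(V)\ge\langle\rho,V\rangle+2\Delta(V)-2E(w^\pi,V)\ge J(\pi)+\Delta(V)-2E(w^\pi,V).\tag{5}$$

*First claim.* Apply (11) to $f=H-V$. Since $f(s)-\gamma P_zf=1-r(z)+\psi_z(V)$, we obtain
$$\gamma\sum_zw^\pi(z)\mathrm{Var}_{P_z}(V)\le2H\big(H+\Delta(V)\big).\tag{6}$$
By (2) and $\eta\le1/4$,
$$2E(w^\pi,V)\le4\eta H+\Delta(V)+2HL(w^\pi)/\eta.$$
Substituting this into (5) proves the claim.

*Second claim.* If $\pi$ is optimal, then $\psi_z(V^*)=0$ on the support of $w^\pi$. So (6) and (2) give
$$E_*:=E(w^\pi,V^*)\le2\eta H+HL_0(w^\pi)/\eta.\tag{7}$$

Put $W=\min\{V,V^*\}$ and $U=V^*-W\in[0,H]^S$. Where $W(s)=V(s)$, the empirical residual of $W$ is at most that of $V$. Where $W(s)=V^*(s)$, it is at most $e_z(V^*)$. Hence $\Phi(V)\ge\Phi(W)-2E_*$.

On the support of $w^\pi$, we have $\psi_z(W)=U(s)-\gamma P_zU$. So (11) gives
$$\gamma\sum_zw^\pi(z)\mathrm{Var}_{P_z}(U)\le2H\Delta(W).$$
Inequality (2) with parameter $1/4$ then gives $E(w^\pi,U)\le\Delta(W)/2+4HL(w^\pi)$.

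Finally, $E(w^\pi,W)\le E_*+E(w^\pi,U)$. Applying (5) to $W$ yields $\Phi(W)\ge J^*-2E_*-8HL(w^\pi)$. Therefore $\Phi(V)\ge J^*-4E_*-8HL(w^\pi)$, and (7) completes the proof. ∎

## D Proofs of Section 3.3

### D.1 The Common Construction

Put $m=\lfloor S/4\rfloor-1$ and $n=\lceil N/(SC)\rceil$. The assumptions give
$$m\ge255,\qquad S/5\le m\le S/4,\qquad n\le\max\{1,\,2N/(SC)\},\qquad N/n\ge6144.\tag{8}$$

**The code.** Let $\mathcal K\subseteq\{0,1\}^m$ be a maximal linear code whose nonzero words have weight at least $m/4$. By maximality, every word is at distance less than $m/4$ from $\mathcal K$. By Hoeffding's inequality, a ball of that radius has at most $2^me^{-m/8}$ points. Hence $|\mathcal K|\ge e^{m/8}$. The MDP depends on the keys and on an independent uniform codeword $x\in\mathcal K$.

**The MDP.** The states are $s_0$, $u$, $\top$, $\bot$ and at most $4m$ locks. We pad to $S$ states with unreachable absorbing states. The process starts at $s_0$. Every action there stays at $s_0$ with probability $1-p$, where $p\le1/H$. Otherwise it *exits* to a lock or to $u$. From $u$, every action leads to $\top$ with probability $\theta$, and otherwise to $\bot$.

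The exit time is independent of the destination. Thus
$$J(\pi)=\Lambda\cdot\Pr{}_\pi(\text{reach }\top),\qquad\Lambda=\frac{\gamma^2pH}{1-\gamma+\gamma p}\ge\frac{pH^2}8.\tag{9}$$
We call $\Pr_\pi(\text{reach }\top)$ the *success probability*.

**The logger.** In a first phase, the logger takes at most $N/2$ samples from the pairs whose law depends on $x$. Each such pair gets at least $n$ samples. The logger then declares some locks open.

In a second phase, it samples every other pair $n$ times, except actions $0$ and $1$ at the locks that it did not open. This takes at most $3Sn\le3N/C+3S\le N/2$ samples. Any remaining samples go to $(\bot,0)$.

The second phase reveals nothing about $x$. A deterministic policy that visits only pairs with at least $n$ samples has $C^\pi_{\rm clip}\le N/(Sn)\le C$.

### D.2 Proof of Theorem 3(a)

Set
$$p=\frac1H,\qquad\zeta=\min\Big\{\frac12,\sqrt{\frac{mH}{256n}}\Big\},\qquad\theta=\frac34+\frac{3\zeta}{16}.$$
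The locks are the pairs $(i,b)\in[m]\times\{0,1\}$. On exit, action $0$ leads to $(i,b)$ with probability $(1+\zeta)/(2m)$ if $b=x_i$, and $(1-\zeta)/(2m)$ otherwise. Actions $1$ and $2$ exit to $u$.

Consider an infinite sequence of samples of $(s_0,0)$. Let $\tau$ be the first time at which some codeword has posterior probability at least $1/4$. One sample multiplies a posterior probability by at most $(1+\zeta)/(1-\zeta)\le3$. So the largest posterior probability at time $\tau$ lies in $[1/4,3/4]$.

The logger stops at time $\min\{\max\{\tau,n\},\lfloor N/2\rfloor\}$. It takes a posterior mode $\hat x$, breaking ties in a fixed order, and opens the locks $(i,\hat x_i)$. The event $\mathcal G=\{n\le\tau\le N/2\}$ is determined by the data. We show that it has probability at least $1/2$.

*The time $\tau$ is not too small.* One sample has divergence at most $p\zeta^2$ from the law with $\zeta=0$. So the first $\min\{\tau,n\}$ samples have mutual information at most $np\zeta^2\le m/256$ with $x$. This information equals the expected divergence of the posterior from the prior. On $\{\tau\le n\}$, that divergence is at least $\frac14\log|\mathcal K|-\log2\ge m/64$. Hence $\Pr(\tau\le n)\le1/4$.

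*The time $\tau$ is not too large.* Let $t=\lfloor N/2\rfloor\ge N/3$. By (8) and $N\ge48SH$, we have $tp\zeta^2\ge8m$. For distinct codewords, the Hellinger affinity of one sample is at most
$$1-\tfrac p4\big(1-\sqrt{1-\zeta^2}\big)\le1-p\zeta^2/8.$$
If $\tau>t$, the likelihood ratios of the false codewords to the true one sum to more than $1$ at time $t$. Their square roots then also sum to more than $1$. By Markov's inequality,
$$\Pr(\tau>t)\le2^me^{-tp\zeta^2/8}\le1/4.$$

*The gap.* Two policies always have $C^\pi_{\rm clip}\le C$. The first plays $1$ at $s_0$ and has success probability $\theta$. The second plays $0$ at $s_0$, the key at open locks, and $2$ at closed locks. Its success probability is
$$\sigma=\frac34+\frac\zeta4-\frac{\zeta\,\mathrm{dist}(x,\hat x)}{2m}.$$
Thus $\sigma=\theta+\zeta/16$ if $x=\hat x$, and $\sigma\le\theta-\zeta/16$ otherwise.

Let $\lambda=\hat\pi(0|s_0)$. Condition on $x$, the data and the learner's randomness, and average over the closed keys. The learner's success probability is then at most $\lambda\sigma+(1-\lambda)\theta$. Its shortfall from $\max\{\sigma,\theta\}$ is therefore at least
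$$\frac\zeta{16}\big[(1-\lambda)\mathbf 1_{x=\hat x}+\lambda\mathbf 1_{x\ne\hat x}\big]\ge0.$$
On $\mathcal G$, the posterior mean of this quantity is at least $\zeta/64$. By (9), the expected gap is at least $\Lambda\zeta/128\ge\zeta H/1024$. By (8), $\zeta$ is at least a constant times $\min\{1,\sqrt{S^2CH/N}\}$. ∎

### D.3 Proof of Theorem 3(b)

Set $p=\min\{1/H,\ m/(128n)\}$ and $\theta=0$. The locks are the triples $(j,i,b)\in\{0,1\}\times[m]\times\{0,1\}$. On exit, action $j\in\{0,1\}$ leads to $(j,i,x_i)$ with $i$ uniform. Action $2$ exits to $u$. Either of the actions $0$ and $1$, followed by the correct keys, is optimal and has success probability $1$.

The logger alternates between $(s_0,0)$ and $(s_0,1)$. Each exit reveals one coordinate of $x$. The posterior is therefore uniform on an affine subspace, whose dimension falls by at most one at each exit. Let $\tau$ be the first time at which this dimension is one.

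The logger stops at time $\min\{\max\{\tau,2n\},\lfloor N/2\rfloor\}$. Let $\mathcal G=\{2n\le\tau\le N/2\}$. Outside $\mathcal G$, it opens every lock. On $\mathcal G$, exactly two codewords $x^0$ and $x^1$ remain, listed in a fixed order. The logger then opens the locks $(j,i,x^j_i)$ for all $j$ and $i$.

If $x=x^j$, every lock reachable by action $j$ is open. So some deterministic optimal policy has $C^{\pi^*}_{\rm clip}\le C$ in all cases.

Reaching $\tau$ takes at least $\dim\mathcal K-1\ge m/16$ exits. By Markov's inequality, $\Pr(\tau<2n)\le32np/m\le1/4$. Before $\tau$, two remaining codewords differ in at least $m/4$ coordinates. Each sample thus lowers the dimension with probability at least $p/4$, and $\mathbb E\tau\le4m/p$. By (8) and $N\ge48SH$, we have $pN\ge48m$. Hence $\Pr(\tau>N/2)\le1/4$, and $\Pr(\mathcal G)\ge1/2$.

On $\mathcal G$, the two codewords are equally likely. If $x=x^j$, action $1-j$ exits to a closed lock with probability at least $1/4$. Its success probability is then at most $7/8$ on average over the closed keys. So the learner's expected shortfall on $\mathcal G$ is at least $1/16$.

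The gap is never negative. By (9), its expectation is at least $\Lambda/32\ge pH^2/256$. By (8), this is at least a constant times $\min\{H,\ S^2CH^2/N\}$. ∎

### D.4 Proof of Theorem 3(c)

This is the standard argument. Let $\rho$ be uniform on $m$ states, each with an independent uniform best action in $\{0,1\}$. Every action stays put with probability $1-1/H$, and otherwise moves to $\top$ or $\bot$. Given a move, the probability of $\top$ is $\frac12+\zeta$ for the best action, $\frac12-\zeta$ for the other bit, and $0$ for action $2$. Here
$$n'=\lceil N/(mC)\rceil,\qquad\zeta=\min\big\{1/4,\ \sqrt{H/(88n')}\big\}.$$

The logger samples actions $0$ and $1$ exactly $n'$ times at each initial state. It splits the remaining samples evenly between $(\top,0)$ and $(\bot,0)$, which get at least $N/4$ each. Each initial state has occupancy at most $1/m$, so $C^{\pi^*}\le C$.

Changing the best action at one state changes the law of the data by a divergence of at most $44n'\zeta^2/H\le1/2$. By Pinsker's inequality, the learner puts expected mass at least $1/4$ on inferior actions at each state. The value of a policy is its success probability times $\gamma H/(1+\gamma)\ge H/3$. The expected gap is thus at least $\zeta H/6$, which has the claimed order. ∎

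## E Auxiliary Lemmas

**Lemma 4.** *Let $Q$ be a kernel and let $w\ge0$. Suppose that*
$$q(s):=\rho(s)+\gamma\sum_{z'}w(z')Q_{z'}(s)-\sum_aw(s,a)\ge0\quad\text{for all }s.$$
*Then $\|q\|_1\le1$ and $\|w\|_1\le H$. Moreover, for every vector $f$,*
$$\sum_zw(z)\big(f(s)-\gamma Q_zf\big)=\langle\rho-q,f\rangle,\tag{10}$$
$$\gamma\sum_zw(z)\mathrm{Var}_{Q_z}(f)\le\langle q,f^2\rangle+2\sum_zw(z)f(s)\big(f(s)-\gamma Q_zf\big).\tag{11}$$

*Proof.* Identity (10) follows from the definition of $q$. Taking $f=1$ gives $\|q\|_1+\|w\|_1/H=1$. Next,
$$\gamma\mathrm{Var}_{Q_z}(f)\le\gamma Q_zf^2-(\gamma Q_zf)^2\le\big(\gamma Q_zf^2-f(s)^2\big)+2f(s)\big(f(s)-\gamma Q_zf\big).$$
Sum this with weights $w$, and apply (10) to $f^2$. ∎

**Lemma 5** (Bernstein's inequality; Audibert et al., 2009, Theorem 1). *Take $n$ i.i.d. variables in $[0,H]$ with variance $v$, and let $\hat v$ be the variance of their empirical distribution. For every $t>0$, with probability at least $1-5e^{-t}$, the empirical and true means differ by at most*
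$$\sqrt{2\min\{v,\hat v\}\,t/n}+3Ht/n.$$

The bound with $v$ fails with probability at most $2e^{-t}$, and the bound with $\hat v$ with probability at most $3e^{-t}$.

**Proof of Lemma 1.** For each pair $z$, draw in advance an independent list of $N$ samples from $P_z$. Let the $j$-th visit to $z$ read the $j$-th entry of its list. For any logger, this produces a dataset with the correct law. We define the good event in terms of the lists alone.

*One direction.* Fix $V\in[0,H]^S$. Let $Y_z(V)$ be the least $u\ge0$ such that the bound of Lemma 5 holds for $V$, with $t=\iota+u$, on every prefix of the list of $z$. A union bound over prefixes gives
$$\Pr(Y_z(V)>u)\le5Ne^{-\iota-u}=\frac\delta{2SA}e^{-u}.$$
In particular, $Y_z(V^*)=0$ for all $z$, with probability at least $1-\delta/2$.

Integrating the tail gives $\mathbb Ee^{Y_z(V)/2}\le1+1/(SA)$. The variables $Y_z(V)$ are independent across $z$. Hence
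$$\Pr\Big(\sum_zY_z(V)>6S\iota\Big)\le e^{1-3S\iota}.$$

*All directions.* There are $(N+1)^S\le e^{S\iota}$ vectors in $[0,H]^S$ whose entries are multiples of $H/N$. All of them satisfy $\sum_zY_z\le6S\iota$, except with probability at most $e^{1-2S\iota}\le\delta/2$.

Given any $V$, round it down to such a vector $V'$, and put $y_z=Y_z(V')/(6\iota)$. Then $y\in\mathcal Y$. For $V=V^*$, take $V'=V^*$ and $y=0$ instead.

For $\eta\le1/4$ and any $v\ge0$,
$$\sqrt{\frac{2vt}n}+\frac{3Ht}n\le\frac{\eta v}H+\frac{5Ht}{4\eta n}.$$
Use this with $n=N(z)$ and $t=\iota+Y_z(V')\le6\iota(1+y_z)$. Passing from $V'$ to $V$ changes $(\hat P_z-P_z)V$ by at most $H/N$, and each variance by at most $H^2/N$. Therefore
$$|(\hat P_z-P_z)V|\le\frac\eta H\min\{\mathrm{Var}_{P_z}(V),\mathrm{Var}_{\hat P_z}(V)\}+\frac{7.5\,\iota H(1+y_z)}{\eta N(z)}+\frac{(1+\eta)H}N.$$
Since $\iota>2$ and $N(z)\le N$, the last two terms sum to at most $HR_z(y)/\eta$. ∎
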